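\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mM}{\bm{M}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vm}{\bm{m}}
\newcommand{\xh}{\hat{\bm{x}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of Exact Recovery for Least Residual Greedy Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leibovitz and Giryes showed that orthogonal least squares with replacement and its iterative variant recover every $k$-sparse vector from noiseless measurements when the dictionary has a restricted isometry constant $\delta_{2k}\le 0.445$. We give a short proof that rests on the orthogonality of least squares residuals and the inequality $2ab\le a^2+b^2$. It treats both algorithms together, uses only the lower isometry bound, and extends the guarantee to $\delta_{2k}<1/2$.
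\end{abstract}

\section{Introduction}
We study the recovery of an unknown vector $\vx\in\RR^n$ from the measurements
\begin{equation}
\vy=\mM\vx,
\end{equation}
where the dictionary $\mM\in\RR^{m\times n}$ is known and typically has far fewer rows than columns.

\subsection{The sparse synthesis model}
In this model $\vx$ has $k$ non-zero entries, so $\vy$ is a combination of $k$ columns (atoms) of $\mM$. Recovery guarantees are commonly expressed through the restricted isometry property (RIP) \cite{rip}.

\begin{df}[RIP]
The RIP constant $\delta_s$ of $\mM$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|\vz\|^2\le\|\mM\vz\|^2\le(1+\delta)\|\vz\|^2
\]
for every $s$-sparse $\vz$, i.e., every $\vz$ with at most $s$ non-zeros.
\end{df}

Orthogonal least squares (OLS) builds a support by repeatedly adding the atom that lowers the error the most. Leibovitz and Giryes \cite{LG} introduced two versions of it that may also discard atoms: OLS with replacement (OLSR) and iterative OLSR (IOLSR). Their main result \cite[Theorem III.1]{LG} is that both find the support of $\vx$ if the atoms have unit norm and $\delta_{2k}\le0.445$.

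Their proof, the only one we know of, starts from a bound on the angle between the images of orthogonal sparse vectors. It combines this with formulas obtained by block matrix inversion to estimate the gain from a missing atom and the loss from deleting a wrong one. The estimates are compared separately for each algorithm, which leads to the condition $(1-\delta^2)^2(1-\delta)^2\ge\delta^2$.

The closest other analysis is that of Jain, Tewari and Dhillon \cite{ompr} for orthogonal matching pursuit with replacement (OMPR). They require a step size $\eta$ with $\eta(1+\delta_2)<1$ and $\eta(1-\delta_{2k})>1/2$, which amounts to $2\delta_{2k}+\delta_2<1$. In terms of $\delta_{2k}$ alone this gives the bound $1/3$, which Axiotis and Sviridenko \cite{AS} obtain for general objectives. These results concern different selection rules and do not imply the theorem of \cite{LG}.

\subsection{Paper contribution}
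We prove the theorem of \cite{LG} without angle estimates or matrix inversion. Both algorithms stop at two nested supports, of sizes $k$ and $k+1$. We observe that no residual correlation of the smaller support exceeds, in magnitude, any coefficient of the larger one. Summing this comparison over the missed atoms bounds the error, and the lower RIP inequality then forces it to vanish.

Two ingredients are borrowed. Testing a least squares fit by changing one coordinate is standard in the analysis of forward-backward selection \cite{foba,liu}. Balancing missed atoms against equally many wrong ones, with $1/2$ as the resulting threshold, appears in \cite{ompr}. What we add is to read the correlations and the coefficients on the two different supports, and to link them by the identity \eqref{eq:sigma} below. No inner product between an entering and a leaving atom arises, so no condition on $\delta_2$ is needed. The iteration count and the noisy setting, which are separate results in \cite{LG}, are not treated here.

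\subsection{Organization}
Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:limit} is a supplement on how far the constant can be raised, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
The $i$th entry of $\vz$ is $\vz(i)$, and $\|\cdot\|$ is the $\ell_2$ norm. The $i$th atom is $\vm_i$ and, as in \cite{LG}, $\|\vm_i\|=1$ throughout. The support of $\vx$ is $L$, with $|L|=k$ and $1\le k\le n/2$. For an index set $T$, the vector $\xh_T\in\RR^n$ minimizes $\|\vy-\mM\vz\|$ over all $\vz$ supported in $T$. Its residual and error are
\[
\vr_T=\vy-\mM\xh_T,\qquad E(T)=\|\vr_T\|^2 .
\]
By the normal equations, $\vr_T\perp\vm_j$ for all $j\in T$.

\section{Least-residual techniques for the synthesis model}\label{sec:alg}

\subsection{Preliminaries}
A \emph{best addition} to $T$ is an index $i\notin T$ minimizing $E(T\cup\{i\})$. A \emph{best deletion} from $S$ is an index $j\in S$ minimizing $E(S\setminus\{j\})$. Ties are broken arbitrarily. The update formulas in \cite{LG} are a fast way of finding these indices, and we do not need them.

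\subsection{The algorithms}
Both methods replace an atom only if this strictly lowers the error.\footnote{This is the rule in the text and in the proof of \cite{LG}. The exit test in the OLSR pseudo-code there is printed with its inequality reversed.} Both output a support $T$ and the estimate $\xh_T$.

\subsubsection{OLS with replacement (OLSR)}
Start from the empty set and make $k+1$ best additions to obtain $S$. If a support of size at most $k$ has zero error along the way, return it. Otherwise repeat the following step. Obtain $T$ from $S$ by a best deletion, and let $i$ be a best addition to $T$. If $E(T\cup\{i\})<E(S)$, set $S\leftarrow T\cup\{i\}$; if not, return $T$.

\subsubsection{Iterative OLS with replacement (IOLSR)}
Start from $T=\emptyset$ and repeat the following step. Obtain $S$ from $T$ by a best addition, and let $j$ be a best deletion from $S$. If $E(S\setminus\{j\})<E(T)$, set $T\leftarrow S\setminus\{j\}$; if not, set $T\leftarrow S$. The size-based stopping rule returns $T$ when it is about to grow from $k$ to $k+1$ elements. The error-based rule, which does not use $k$, returns $T$ as soon as $E(T)=0$.

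\section{Theoretical performance guarantees}

\subsection{Perfect support reconstruction}\label{sec:main}
The following definition describes the state in which neither method makes a replacement.

\begin{df}[Stationary pair]
Supports $T\subset S$ with $|T|=k$ and $|S|=k+1$ form a stationary pair if
\[
E(S)\le E(T\cup\{i\})\quad\text{and}\quad E(T)\le E(S\setminus\{j\})
\]
for all $i\notin T$ and all $j\in S$.
\end{df}

\begin{lemma}\label{lem:t}
Let $(T,S)$ be stationary and $t=\sqrt{E(T)-E(S)}$. Then for all $i\notin T$ and $j\in S$,
\[
|\ip{\vr_T,\vm_i}|\le t\le|\xh_S(j)| .
\]
\end{lemma}

\begin{proof}
Setting the $i$th entry of $\xh_T$ to $c=\ip{\vr_T,\vm_i}$ shows that
\[
E(S)\le E(T\cup\{i\})\le\|\vr_T-c\,\vm_i\|^2=E(T)-c^2 .
\]
Setting the $j$th entry of $\xh_S$ to zero shows that
\begin{align*}
E(T)\le E(S\setminus\{j\})&\le\|\vr_S+\xh_S(j)\vm_j\|^2\\
&=E(S)+\xh_S(j)^2 .\qedhere
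\end{align*}
\end{proof}

\begin{theorem}[RIP bound]\label{thm:main}
Assume that
\begin{equation}\label{eq:lower}
2\|\mM\vz\|^2>\|\vz\|^2\quad\text{for every $2k$-sparse }\vz\ne0,
\end{equation}
as is the case when $\delta_{2k}<1/2$, and in particular when $\delta_{2k}\le0.445$. Then OLSR and IOLSR (with either stopping rule) terminate and return the support $L$ and the vector $\vx$.
\end{theorem}

\begin{proof}
Note first that
\begin{equation}\label{eq:unique}
|T|\le k,\ E(T)=0\quad\Longrightarrow\quad \xh_T=\vx,\ T=L,
\end{equation}
since $\vx-\xh_T$ is then a $2k$-sparse vector in the kernel of $\mM$.

We show that every stationary pair $(T,S)$ has $T=L$. Write $S=T\cup\{p\}$ and $\vh=\vx-\xh_S$, so that $\mM\vh=\vr_S$. Then
\begin{equation}\label{eq:sigma}
\sigma\triangleq\sum_{i\in L\setminus T}\vh(i)\ip{\vr_T,\vm_i}=
\begin{cases}E(S),&p\in L,\\ E(T),&p\notin L.\end{cases}
\end{equation}
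Indeed, if $p\in L$ then $\vh$ is supported in $L\cup T$, so $\sigma=\ip{\vr_T,\vr_S}$. This equals $E(S)$ because $\vr_T-\vr_S$ is a combination of atoms of $S$. If $p\notin L$ then $\vh=\vx$ on $L\setminus T$, so $\sigma=\ip{\vr_T,\vy}=E(T)$. In both cases $\sigma\ge E(S)$, and hence
\begin{equation}\label{eq:key}
2\|\mM\vh\|^2\le2\sigma\overset{(a)}{\le}\sum_{i\in L\setminus T}\big(\vh(i)^2+t^2\big)\overset{(b)}{\le}\|\vh\|^2 .
\end{equation}
Step $(a)$ is $2ab\le a^2+b^2$ together with the left inequality of Lemma~\ref{lem:t}. For $(b)$, the right inequality gives $\vh(j)^2=\xh_S(j)^2\ge t^2$ for each $j\in T\setminus L$, and $|T\setminus L|=|L\setminus T|$.

If $S$ meets $L$, then $\vh$ is $2k$-sparse, so \eqref{eq:lower} and \eqref{eq:key} give $\vh=0$. Thus $\xh_S=\vx$ vanishes at one of the $k+1$ indices of $S$, and Lemma~\ref{lem:t} gives $t=0$. Hence $E(T)=E(S)=0$, and $T=L$ by \eqref{eq:unique}.

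If $S$ and $L$ are disjoint, we contradict \eqref{eq:lower} by setting one entry of $\vh$ to zero, which leaves a $2k$-sparse vector $\vz\ne0$. For $k\ge2$, take the index $j\in S$ with the least $|\xh_S(j)|$. Here \eqref{eq:sigma} and step $(a)$ read $2E(S)+2t^2\le\|\vx\|^2+kt^2$, so
\begin{align*}
2\|\mM\vz\|^2&=2E(S)+2\xh_S(j)^2\\
&\le\|\vx\|^2+(k-2)t^2+2\xh_S(j)^2\\
&\le\|\vx\|^2+k\,\xh_S(j)^2\le\|\vz\|^2 .
\end{align*}
For $k=1$, stationarity gives $E(S)\le E(T\cup L)=0$, i.e., $\mM\vh=0$. Of the three indices in $L\cup S$, take the one $j$ with the least $|\vh(j)|$. Then $2\|\mM\vz\|^2=2\vh(j)^2\le\|\vz\|^2$.

It remains to apply this to the algorithms. A replacement keeps the size of the support and strictly lowers the error, so only finitely many occur at each size. OLSR and size-based IOLSR therefore terminate. If OLSR returns early, \eqref{eq:unique} applies. Otherwise, in both methods, the last greedy choice and the failed replacement test are exactly the two conditions for $(T,S)$ to be stationary, so the output is $L$. Error-based IOLSR follows the size-based run until its first support of zero error. Such a support exists because that run reaches $L$, and it has at most $k$ elements, so \eqref{eq:unique} applies again.
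\end{proof}

\subsection{The limit of the stationarity condition}\label{sec:limit}
Theorem~\ref{thm:main} does not depend on this subsection. If the upper RIP inequality is also used, and the order is raised by one, then \eqref{eq:sigma} yields a larger constant. The same number occurs as a bound on $\delta_{3k}$ for iterative hard thresholding \cite{ZL}.

\begin{prop}\label{prop:gold}
The conclusion of Theorem~\ref{thm:main} also holds if \eqref{eq:lower} is replaced by $\delta=\delta_{2k+1}<(\sqrt5-1)/2\approx0.618$.
\end{prop}

\begin{proof}
Since \eqref{eq:unique} remains valid, it suffices to show that $\vh=0$ for every stationary pair. Let $e=\|\mM\vh\|^2$, and let $a$ and $b$ be the norms of $\vh$ on $L\setminus T$ and on $T\setminus L$. By \eqref{eq:sigma}, Lemma~\ref{lem:t} and the Cauchy--Schwarz inequality,
\[
e\le\sigma\le a\,t\sqrt{|L\setminus T|}\le ab .
\]
Let $\vd$ agree with $\mM^\top\mM\vh=\mM^\top\vr_S$ on $L\cup S$ and vanish elsewhere. As $\vd$ is zero on $S$, we have $e=\ip{\vh,\vd}\le a\|\vd\|$. The Gram matrix of the atoms in $L\cup S$ has its eigenvalues in $[1-\delta,1+\delta]$, so $\|\vh-\vd\|^2\le\delta^2\|\vh\|^2$. If $e>0$, then $a>0$, and expanding the square gives
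\begin{align*}
2e&\ge(1-\delta^2)(a^2+b^2)+\|\vd\|^2\\
&\ge(1-\delta^2)a^2+(2-\delta^2)e^2/a^2\\
&\ge2e\sqrt{(1-\delta^2)(2-\delta^2)}>2e .
\end{align*}
Hence $e=0$, and $\vh=0$ by the RIP.
\end{proof}

\begin{rmk}
No larger constant excludes wrong stationary pairs for all $k$. Fix $(\sqrt5-1)/2<\delta<1$ and let $L$ and $S$ be disjoint. Take the atoms within each set to be orthonormal, with all inner products between the sets equal to $\beta=\delta/\sqrt{k(k+1)}$. This Gram matrix has the eigenvalues $1$ and $1\pm\delta$, so such a dictionary exists and $\delta_{2k+1}=\delta$. Let $\vx$ be the indicator of $L$, and let $T\subset S$ have $k$ elements. Every deletion from $S$ raises the error by $k^2\beta^2$, which tends to $\delta^2$ as $k\to\infty$. Adding an index of $L$ to $T$ lowers the error by $(1-k^2\beta^2)^2/(1-k\beta^2)$, which tends to $(1-\delta^2)^2<\delta^2$. Thus $(T,S)$ is stationary for large $k$. We do not claim that the algorithms reach this pair from the empty support.
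\end{rmk}

\section{Conclusion}\label{sec:conc}
The exact recovery guarantee for OLSR and IOLSR follows from comparing residual correlations with least squares coefficients at the pair of supports where the methods stop. The argument needs only unit-norm atoms and a lower isometry bound of order $2k$. Since it does not depend on how the pair was reached, it applies to any exchange scheme that ends at a stationary pair.

\begin{thebibliography}{9}
\bibitem{LG}
G.~Leibovitz and R.~Giryes, ``Efficient least residual greedy algorithms for sparse recovery,'' arXiv:2004.06661, 2020.

\bibitem{rip}
E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp.~4203--4215, 2005.

\bibitem{ompr}
P.~Jain, A.~Tewari, and I.~S. Dhillon, ``Orthogonal matching pursuit with replacement,'' in \emph{Advances in Neural Information Processing Systems}, 2011, pp.~1215--1223; arXiv:1106.2774.

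\bibitem{AS}
K.~Axiotis and M.~Sviridenko, ``Sparse convex optimization via adaptively regularized hard thresholding,'' arXiv:2006.14571, 2020.

\bibitem{foba}
T.~Zhang, ``Adaptive forward-backward greedy algorithm for sparse learning with linear models,'' in \emph{Advances in Neural Information Processing Systems}, 2008, pp.~1921--1928.

\bibitem{liu}
J.~Liu, R.~Fujimaki, and J.~Ye, ``Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint,'' in \emph{Proc. ICML}, 2014; arXiv:1401.0086.

\bibitem{ZL}
Y.-B. Zhao and Z.-Q. Luo, ``Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms,'' arXiv:2007.01451, 2020.
\end{thebibliography}

\end{document}
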